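\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythe}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycol}{Corollary}
\newtheorem{myrem}{Remark}
\newtheorem{myass}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{Network Identifiability from Intrinsic Noise:\\ The Role of Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
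We study whether a stable, continuous-time linear network, with one independent noise source for each manifest state, is determined by its output spectral density. Hayden, Yuan and Gon\c{c}alves proved uniqueness among minimum-phase networks. Without that assumption, they bounded the number of solutions of minimal order by the number of solutions to an Algebraic Riccati Equation (ARE). We replace this bound by a bijection: the networks correspond to those solutions of an ARE that satisfy explicit linear equations, which depend on the relative degrees of the noise channels.

We then solve these equations for generic networks on any graph that is compatible with the noise model, has a self-loop at each state, and has no unexcited or unobserved part. Among all networks of minimal order, of any topology and phase, the interactions between manifest states are identifiable if and only if each latent state that drives several manifest states drives two of different relative degree. The exact number of solutions is also found. Without genericity, deciding whether a second solution exists is NP-hard. For networks of arbitrary order, we give a sharp bound on the number of unstable zeros under which the interactions remain unique.
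\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a network of dynamical systems cannot be perturbed, its own fluctuations may be the only evidence of how it is connected. For a linear network driven by Gaussian noise, all of this evidence is contained in the output spectral density. The spectral density does not distinguish a zero of the transfer matrix from its mirror image in the imaginary axis, and exchanging the two can alter the topology. It is therefore customary to assume that all zeros are stable. That assumption concerns the latent states, about which least is known: a latent state that is stabilised only by feedback through the measured ones can already violate it.

Much of the literature obtains uniqueness from prior information. Gon\c{c}alves and Warnick \cite{GW} use known, targeted inputs. Hendrickx, Gevers and Bazanella \cite{HGB} give graph conditions for generic identifiability when the topology and excitation are known. For unknown noise inputs, Materassi and Salapaka \cite{MS} recover the undirected structure of a restricted class of graphs. Weerts, Van den Hof and Dankers \cite{WVD} allow any topology and correlated noise, but take the modules to be stable and the noise model to be stably invertible, which makes the network minimum phase. The recent uniqueness argument of Wakhloo and Mizera \cite{WM} likewise uses spectral factors with causal inverses. Anderson and Gevers \cite{AG} do treat non-minimum-phase plants, in a feedback loop of two separate subsystems. The difficulty here comes instead from latent states that are shared between nodes.

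The closest work is that of Hayden, Yuan and Gon\c{c}alves \cite{HYG}, whose model we adopt. Their Theorem 2 states that there is at most one minimum-phase network of minimal order with a given spectral density. Their Theorem 3 associates each equivalent network of minimal order, whatever its phase, with a solution to an Algebraic Riccati Equation (ARE). The converse is established when every noise source acts directly on its manifest state. Otherwise it is left open which solutions give networks \cite[Remark 4]{HYG}, and their number is bracketed by simulation.

The purpose of this paper is to settle that question. The deciding quantity is the relative degree $d_i$ of the channel from the $i$th noise source to the $i$th manifest state. Reflecting a zero mixes the noise sources, and mixing sources of different relative degree typically creates an instantaneous link, which no state-space network has.

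We make three main contributions. First, for every network of minimal order, we put the equivalent networks of that order in bijection with the solutions of an ARE and $\sum_{i<j}|d_i-d_j|$ linear equations (Theorem \ref{th:exact}). Second, we determine these solutions generically. If the zeros have geometric multiplicity one, it suffices that the noise intensities and one common decay rate be generic (Theorem \ref{th:gen}). For sparsity patterns with self-loops that satisfy natural path conditions, this gives an exact count and a necessary and sufficient graph condition for identifiability (Theorem \ref{th:graph}). In particular, the network can be unique although the ARE has exponentially many solutions. Third, with neither minimality nor genericity, two equivalent networks have the same interactions if together they have at most $\min_{i\ne j}|d_i-d_j|$ unstable zeros, and this bound is sharp (Theorem \ref{th:gap}).

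Section \ref{sec:pre} sets out the model and the tools. Section \ref{sec:main} contains the results for minimal order, together with a reconstruction procedure valid for all relative degrees. Section \ref{sec:ex} gives examples, including a family for which identifiability is NP-hard to decide. Section \ref{sec:any} treats networks of arbitrary order and Section \ref{sec:conc} concludes. Three technical proofs are deferred to the Appendices.

\subsection*{Notation}
We write $M(i,j)$ for an element of $M$, $\im M$ for its range, $\spec M$ for its spectrum, $\chi_M$ for its characteristic polynomial and $e_i$ for a unit vector. Matrices and rational functions have real coefficients, although eigenvectors may be complex. For a rational matrix, $G^*(s):=G(-s)^T$ and $\deg G$ is the McMillan degree. We call $G$ stable if its poles lie in the open left half plane. Limits and $O(\cdot)$ refer to $s\to\infty$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in the parameters.

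\section{Preliminaries}\label{sec:pre}

\subsection{Spectral Factorization}

We consider systems
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx
\end{equation}
with $x\in\RR^n$ and $u,y\in\RR^p$, under the following assumption.

\begin{myass}\label{as:stable}
The matrix $A$ is Hurwitz and $u$ is unobserved white noise of unit intensity.
\end{myass}

The transfer matrix is $G=C(sI-A)^{-1}B$ and the output spectral density is $\Phi=GG^*$. Any $G'$ with $G'G'^*=\Phi$ is a \emph{spectral factor}. If $G$ is nonsingular and $G'$ is square, then $\Theta=G^{-1}G'$ is all-pass: $\Theta\Theta^*=I$. Such a matrix is unitary on the imaginary axis, so it has no poles there or at infinity, and $\Theta(\infty)$ is orthogonal.

The system is \emph{minimal} if it is controllable and observable. It is \emph{globally minimal} if no spectral factor of $\Phi$ has degree less than $n$; this is the meaning of ``minimal order'' above. We use the following part of a classical result, also quoted as \cite[Lemma 2]{HYG}.

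\begin{mylem}[\cite{And,GlW}]\label{lem:GW}
If two globally minimal systems $(A,B,C)$ and $(A',B',C')$ satisfy Assumption \ref{as:stable} and have the same spectral density, then $A'=T^{-1}AT$ and $C'=CT$ for some invertible $T$.
\end{mylem}

\subsection{Structure in LTI Systems}

Let $C=[I\ \ 0]$, so that $x=(y,z)$ consists of $p$ manifest and $l=n-p$ latent states. Partition $A$ and $B$ accordingly and set
\begin{align*}
W&=A_{11}+A_{12}(sI-A_{22})^{-1}A_{21},\\
V&=B_1+A_{12}(sI-A_{22})^{-1}B_2 .
\end{align*}
With $W_D$ the diagonal part of $W$, the Dynamical Structure Function (DSF) of \cite{GW} is the pair
\[
Q=(sI-W_D)^{-1}(W-W_D),\quad P=(sI-W_D)^{-1}V .
\]
Both are strictly proper, $Q$ has zero diagonal and $G=(I-Q)^{-1}P$. The matrix $Q$ records the topology and dynamics of the interactions between manifest states.

\begin{myass}\label{as:diag}
$C=[I\ \ 0]$, and $P$ is diagonal and nonsingular.
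\end{myass}

Let $d_i\ge1$ be the relative degree of $P(i,i)$, and put
\[
\Delta=\diag(s^{d_1},\dots,s^{d_p}),\qquad K=\lim P\Delta .
\]
The signs of the inputs do not affect $\Phi$ or $Q$, and we always choose them so that $K>0$.

\begin{mydef}[Network, Solution]
A \emph{network} is a system satisfying Assumptions \ref{as:stable} and \ref{as:diag}, with $K>0$. Two networks are \emph{equivalent} if they have the same spectral density. A \emph{solution} for $\Phi$ is the DSF of a globally minimal network with spectral density $\Phi$.
\end{mydef}

These are the solutions counted in \cite{HYG}. No restriction is placed on their topology, phase or relative degrees. Networks can be recognised from their behaviour at high frequency.

\begin{mylem}\label{lem:hf}
Let $d_1,\dots,d_p$ be positive integers and let $K>0$ be diagonal. A stable $p\times p$ matrix $G$ is the transfer matrix of a network with these data if and only if
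\begin{equation}\label{eq:hf}
\lim G\Delta=K .
\end{equation}
The network can then be chosen of order $\deg G$, and its DSF is determined by $G$.
\end{mylem}

\begin{IEEEproof}
Necessity holds because $Q$ is strictly proper. For sufficiency, take a minimal realization $(A,B,C)$ of $G$ and let $v_{jk}=A^kBe_j$. By \eqref{eq:hf}, $Cv_{jk}=0$ for $k<d_j-1$ and $Cv_{j,d_j-1}=K(j,j)e_j$. Use the vectors $v_{j,d_j-1}/K(j,j)$, followed by a basis of $\ker C$, as the basis of the state space. Then $C=[I\ \ 0]$, and the vectors $v_{jk}$ with $k<d_j-1$ are latent. Since $Av_{jk}=v_{j,k+1}$, they form a chain of $d_j-1$ integrators that is driven by $u_j$ and drives only $y_j$. Thus $V=sK\Delta^{-1}$, and $P$ is diagonal with $P\Delta\to K$.

Finally, as in \cite{GW}, the identity $G^{-1}=P^{-1}(I-Q)$ shows that $P^{-1}$ is the diagonal part of $G^{-1}$ and that $Q=I-PG^{-1}$.
\end{IEEEproof}

We therefore identify a solution with its transfer matrix.

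\subsection{Zero Dynamics}

The material in this subsection is classical in substance. See \cite{Hau} for the description of zeros, and \cite{Wil,LR,LMP} for the links between zeros, spectral factors and Riccati equations. Proofs are included because we need strictly proper factors, possibly with zeros on the imaginary axis.

For an observable system with $G$ nonsingular, define
\[
f_x=-G^{-1}C(sI-A)^{-1}x,\qquad x\in\RR^n .
\]
Let $\cZ$ be the space of those $x$ for which $f_x$ is strictly proper, and let the columns of $Z\in\RR^{n\times\nu}$ be a basis of $\cZ$.

\begin{mylem}\label{lem:zero}
There is an observable pair $(H,\Gamma)$, with $H\in\RR^{p\times\nu}$ and $\Gamma\in\RR^{\nu\times\nu}$, such that
\begin{gather}
AZ+BH=Z\Gamma,\qquad CZ=0,\label{eq:zero}\\
GH(sI-\Gamma)^{-1}=-C(sI-A)^{-1}Z.\label{eq:cancel}
\end{gather}
The equations $Ax+Bu=\lambda x$, $Cx=0$ hold if and only if $x=Z\xi$ and $u=H\xi$ with $\Gamma\xi=\lambda\xi$. For a network,
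\begin{equation}\label{eq:nu}
\nu=n-\sum_i d_i,\qquad \chi_A\det G=\chi_\Gamma\det K .
\end{equation}
\end{mylem}

The proof is in Appendix \ref{app:zero}. The eigenvalues of $\Gamma$ are the \emph{zeros} of the system. We write $h_i$ for row $i$ of $H$. For symmetric $X\in\RR^{\nu\times\nu}$, consider the ARE
\begin{equation}\label{eq:are}
\Gamma X+X\Gamma^T+XH^THX=0
\end{equation}
and define
\begin{align}
\Theta_X&=I-H(sI-\Gamma)^{-1}XH^T,\label{eq:theta}\\
G_X&=G\Theta_X=C(sI-A)^{-1}(B+ZXH^T).\label{eq:GX}
\end{align}
The last equality follows from \eqref{eq:cancel}.

\begin{mylem}\label{lem:fac}
Let $(A,B,C)$ be globally minimal, with $A$ Hurwitz and $G$ nonsingular. The stable, square spectral factors of degree $n$ are the matrices $G_XU$, where $X$ solves \eqref{eq:are} and $U$ is orthogonal. The factor determines $X$ and $U$.
\end{mylem}

The proof is in Appendix \ref{app:fac}. The solutions to \eqref{eq:are} are explicit under the non-resonance condition
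\begin{equation}\label{eq:nonres}
\lambda+\mu\ne0\quad\text{for }\lambda\in\spec\Gamma,\ \mu\in\spec\Gamma\cup\spec A .
\end{equation}

\begin{mylem}\label{lem:inv}
A minimal network satisfying \eqref{eq:nonres} is globally minimal, and $X\mapsto\im X$ is a bijection from the solutions of \eqref{eq:are} to the $\Gamma$-invariant subspaces of $\RR^\nu$. If $R$ is a basis matrix of such a subspace and $\Gamma R=R\Gamma_R$, then $X=RY^{-1}R^T$, where
\begin{equation}\label{eq:lyap}
\Gamma_R^TY+Y\Gamma_R=-R^TH^THR .
\end{equation}
\end{mylem}

\begin{IEEEproof}
Let $\Sigma>0$ solve $A\Sigma+\Sigma A^T+BB^T=0$. Then $\Phi=\Psi+\Psi^*$ with $\Psi=C(sI-A)^{-1}\Sigma C^T$. If $\deg\Psi<n$, there is $w\ne0$ with $A^Tw=\mu w$ and $C\Sigma w=0$. The vector $x=\Sigma w$ then satisfies $Ax+BB^Tw=-\mu x$ and $Cx=0$. So $-\mu\in\spec\Gamma$, contrary to \eqref{eq:nonres}. Hence $\deg\Phi=2n$, and every spectral factor has degree at least $n$.

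If $X$ solves \eqref{eq:are}, then $\ker X$ is $\Gamma^T$-invariant, so $\im X$ is $\Gamma$-invariant. Writing $X=RY^{-1}R^T$ turns \eqref{eq:are} into \eqref{eq:lyap}. Conversely, by \eqref{eq:nonres}, equation \eqref{eq:lyap} has a unique solution, which is symmetric. If $Yw=0$, then \eqref{eq:lyap} gives first $HRw=0$ and then $Y\Gamma_Rw=0$. Observability forces $\ker Y=0$.
\end{IEEEproof}

By \eqref{eq:lyap},
\begin{equation}\label{eq:det}
\det\Theta_X=\det(sI+\Gamma_R)/\det(sI-\Gamma_R),
\end{equation}
so $G_X$ is obtained by reflecting the zeros that belong to $\im X$.

\section{Main Results}\label{sec:main}

Section \ref{ssec:all} identifies the factors $G_X$ that are networks. Section \ref{ssec:gen} shows that, generically, these arise only from zeros confined to inputs of equal relative degree. Section \ref{ssec:graph} reads those zeros from the graph, and Section \ref{ssec:alg} constructs the solutions from $\Phi$.

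\subsection{The Set of All Solutions}\label{ssec:all}

\begin{mylem}\label{lem:ap}
Let $G$ be the transfer matrix of a network and let $G'=G\Theta$ be stable, with $\Theta$ square and all-pass. Then $G'$ is the transfer matrix of a network if and only if $\Theta(\infty)=I$ and
\begin{equation}\label{eq:decay}
\Theta(i,j)=O(s^{d_i-d_j-1})\quad\text{for } i\ne j,\ d_i\le d_j .
\end{equation}
In that case the two networks have the same $\Delta$ and $K$, and $Q'=Q$ if and only if $\Theta$ is diagonal.
\end{mylem}

\begin{IEEEproof}
Suppose $G'$ belongs to a network with data $\Delta'$ and $K'$. Since $G'\Delta'=(G\Delta)(\Delta^{-1}\Theta\Delta')$, Lemma \ref{lem:hf} gives
\begin{equation}\label{eq:conj}
\Delta^{-1}\Theta\Delta'\to K^{-1}K' .
\end{equation}
As $\Theta$ is proper, the diagonal of \eqref{eq:conj} requires $d_i'\ge d_i$. As $\det\Theta(\infty)=\pm1$, its determinant requires $\sum d_i'=\sum d_i$. So $\Delta'=\Delta$, and the off-diagonal elements give \eqref{eq:decay}. With the $d_i$ sorted, $\Theta(\infty)$ is triangular and orthogonal with positive diagonal. Hence $\Theta(\infty)=I$ and $K'=K$.

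Conversely, the stated conditions give $\Delta^{-1}\Theta\Delta\to I$, and Lemma \ref{lem:hf} applies. If $Q'=Q$, then $\Theta=P^{-1}P'$ is diagonal. If $\Theta$ is diagonal, then $G'^{-1}=(P\Theta)^{-1}(I-Q)$, so $P'=P\Theta$ and $Q'=Q$.
\end{IEEEproof}

The last observation has a counterpart for two-block feedback loops in \cite{AG}.

\begin{mythe}\label{th:exact}
For any globally minimal network, the map $X\mapsto G_X$ is a bijection onto the solutions for $\Phi$ from the symmetric $\nu\times\nu$ matrices that satisfy \eqref{eq:are} and
\begin{equation}\label{eq:lin}
h_i\Gamma^kXh_j^T=0\quad\text{for all } i,j \text{ and } 0\le k<d_j-d_i .
\end{equation}
\end{mythe}

\begin{IEEEproof}
By Lemmas \ref{lem:hf} and \ref{lem:fac}, the solutions are those factors $G\Theta_XU$ that are transfer matrices of networks. By Lemma \ref{lem:ap}, this means that $U=I$ and that $\Theta_X$ satisfies \eqref{eq:decay}. For $i\ne j$,
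\[
\Theta_X(i,j)=-\sum_{k\ge0}h_i\Gamma^kXh_j^T\,s^{-k-1},
\]
so \eqref{eq:decay} is the same as \eqref{eq:lin}.
\end{IEEEproof}

\begin{myrem}
Theorem \ref{th:exact} answers the question in \cite[Remark 4]{HYG}. Condition \eqref{eq:lin} decides whether a realization with diagonal $P$ exists, and the proof of Lemma \ref{lem:hf} constructs it. If all the $d_i$ are equal, \eqref{eq:lin} is empty and every solution to the ARE gives a network. The dimension $\nu=l-\sum_i(d_i-1)$ is at most the dimension $l-\sum_i\min(d_i-1,2)$ of the ARE in \cite{HYG}.
\end{myrem}

\subsection{Generic Noise Intensities}\label{ssec:gen}

For a set $J$ of inputs, define the $\Gamma$-invariant subspace
\[
\cU(J)=\{\xi:\ h_i\Gamma^k\xi=0\ \text{ for all } i\notin J,\ k\ge0\}.
\]
By Lemma \ref{lem:zero}, the eigenvalues of $\Gamma$ on $\cU(J)$ are the zeros whose input direction $u$ can be supported in $J$. By observability, subspaces $\cU(J)$ belonging to disjoint sets are independent. Let $I_1,\dots,I_q$ be the classes of inputs of equal relative degree, and set
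\[
\cU=\bigoplus_{c=1}^q\cU(I_c),\qquad \cU_0=\bigoplus_{i=1}^p\cU(\{i\})\subseteq\cU .
\]
Let $\zeta$ be the characteristic polynomial of $\Gamma$ on $\cU$.

\begin{myass}\label{as:cyc}
The network is minimal and each eigenvalue of $\Gamma$ has geometric multiplicity one.
\end{myass}

Under this assumption the invariant subspaces of $\Gamma$ are the spaces $\ker f(\Gamma)$, one for each real monic divisor $f$ of $\chi_\Gamma$. Independent invariant subspaces then have disjoint spectra. Consequently, if an invariant subspace $\cV$ lies in a direct sum of invariant subspaces, each primary component of $\cV$ lies in a single summand.

\begin{mylem}\label{lem:block}
Suppose Assumption \ref{as:cyc} and \eqref{eq:nonres} hold, let $X$ solve \eqref{eq:are}, and let $J_1,\dots,J_r$ partition the inputs. Then $\Theta_X$ is block diagonal for this partition if and only if $\im X\subseteq\mathcal W:=\bigoplus_a\cU(J_a)$.
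\end{mylem}

\begin{IEEEproof}
If $\im X\subseteq\mathcal W$, choose $R=[R_1\ \cdots\ R_r]$ with $R_a$ a basis of $\im X\cap\cU(J_a)$. Then $\Gamma_R$ is block diagonal and $HR_a$ vanishes outside the rows $J_a$. Hence the solution $Y$ of \eqref{eq:lyap} is block diagonal, and so is $\Theta_X$.

Conversely, if $\Theta_X$ is block diagonal, its expansion at infinity shows that $Xh_j^T\in\cU(J_a)$ for $j\in J_a$. Thus $\im XH^T\subseteq\mathcal W$. Since $X\Gamma^T=-\Gamma X-XH^THX$, induction gives $\im X(\Gamma^T)^kH^T\subseteq\mathcal W$ for all $k$. Observability yields $\im X\subseteq\mathcal W$.
\end{IEEEproof}

Every invariant subspace of $\cU$ therefore gives a solution. Other subspaces can satisfy \eqref{eq:lin} through cancellation between different zeros, as in Section \ref{ssec:hard}. The key step is to show that, for stable zeros, no such cancellation persists when the noise intensities vary. The block calculation below resembles one used for balanced truncation in \cite{PS}.

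\begin{mylem}\label{lem:rigid}
Let $\Gamma\in\RR^{m\times m}$ be Hurwitz and observable from $H_1$ and $H_2$ jointly. Let $\Gamma^TY_a+Y_a\Gamma=-H_a^TH_a$ for $a=1,2$. If
\begin{equation}\label{eq:pencil}
H_1(\tau Y_1+Y_2)^{-1}H_2^T=0\quad\text{for all }\tau>0,
\end{equation}
then $\RR^m$ is the direct sum of the unobservable subspaces of $(H_1,\Gamma)$ and $(H_2,\Gamma)$.
\end{mylem}

\begin{IEEEproof}
The Gramians $Y_a$ are positive semidefinite, their kernels are the two unobservable subspaces, and $Y_1+Y_2>0$. Choose a basis in which $Y_1+Y_2=I$ and $Y_1=\diag(\sigma_1I,\sigma_2I,\dots)$, with distinct $\sigma_k\in[0,1]$. Partition $\Gamma$ into blocks $\Gamma_{jk}$ and $H_a$ into block columns $H_{ak}$. Then \eqref{eq:pencil} reads
\[
\sum_k\frac{H_{1k}H_{2k}^T}{1+(\tau-1)\sigma_k}=0 .
\]
The scalar functions of $\tau$ in this sum are linearly independent, so $H_{1k}H_{2k}^T=0$ for every $k$. The Lyapunov equations read
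\begin{equation}\label{eq:blocks}
\begin{aligned}
\sigma_k\Gamma_{kj}^T+\sigma_j\Gamma_{jk}&=-H_{1j}^TH_{1k},\\
(1-\sigma_k)\Gamma_{kj}^T+(1-\sigma_j)\Gamma_{jk}&=-H_{2j}^TH_{2k}.
\end{aligned}
\end{equation}

Suppose $0<\sigma_k<1$. Taking $j=k$ gives
\[
(1-\sigma_k)H_{1k}^TH_{1k}=\sigma_kH_{2k}^TH_{2k}.
\]
Multiplying on the left by $H_{1k}$ gives $H_{1k}H_{1k}^TH_{1k}=0$. So $H_{1k}=0$, and then $H_{2k}=0$. For $j\ne k$, \eqref{eq:blocks} is now a homogeneous system in $\Gamma_{kj}^T$ and $\Gamma_{jk}$ with determinant $\sigma_k-\sigma_j\neq0$, whence $\Gamma_{jk}=0$. The $k$th block is thus an invariant subspace on which $H_1$ and $H_2$ vanish, contradicting observability.

Every $\sigma_k$ is therefore $0$ or $1$, and $\RR^m=\ker Y_1\oplus\ker Y_2$.
\end{IEEEproof}

For $t\in\RR$ and diagonal $D>0$, let
\[
N(t,D)=(A-tI,\ BD^{-1},\ C).
\]
This adds a common decay rate to the states and rescales the noise sources, leaving all couplings between states unchanged. The transfer matrix becomes $G(s+t)D^{-1}$ and $V$ becomes $V(s+t)D^{-1}$. So $N(t,D)$ is a network with the same $d_i$ whenever $A-tI$ is Hurwitz. Its zero dynamics are $(Z,\Gamma-tI,DH)$, and the subspaces $\cU(J)$ do not depend on $(t,D)$.

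\begin{mythe}\label{th:gen}
Take any network satisfying Assumption \ref{as:cyc}. For generic $(t,D)$ with $A-tI$ Hurwitz, $N(t,D)$ satisfies \eqref{eq:nonres} and is globally minimal, and the solutions for its spectral density correspond exactly to the invariant subspaces of $\cU$. In particular:
\begin{enumerate}
\item the number of solutions equals the number of real monic divisors of $\zeta$;
\item all solutions have the same $Q$ if and only if $\cU=\cU_0$.
\end{enumerate}
If $\Gamma$ is Hurwitz, the same holds for $t=0$ and generic $D$.
\end{mythe}

\begin{IEEEproof}
Let $\pi_0(t)=\prod(\lambda+\mu-2t)$, taken over the pairs in \eqref{eq:nonres}. When $\pi_0(t)\ne0$, Lemma \ref{lem:inv} applies to $N(t,D)$. The ARE then has one solution $X_\cV(t,D)$ for each of the finitely many invariant subspaces $\cV$ of $\Gamma$. If $\cV\subseteq\cU$, this solution satisfies \eqref{eq:lin} by Lemma \ref{lem:block}.

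Now let $\cV\not\subseteq\cU$ have basis $R$. Fix $t_0\geq0$ such that $\Gamma-t_0I$ is Hurwitz. We claim that there are $i,j$ with $d_i<d_j$ for which $h_iX_\cV(t_0,D)h_j^T$ is not identically zero in $D$.

Suppose otherwise, and fix a class $I_c$. Let $H_1$ consist of the rows of $HR$ in $I_c$, and $H_2$ of the other rows. Take $D(i,i)=\sqrt\tau$ on $I_c$ and $D(i,i)=1$ elsewhere. The solution of \eqref{eq:lyap} for $N(t_0,D)$ is $\tau Y_1+Y_2$, where $Y_a$ is the Gramian of $(H_a,\Gamma_R-t_0I)$. Our supposition and the symmetry of $X_\cV$ give \eqref{eq:pencil}. By Lemma \ref{lem:rigid},
\[
\cV\subseteq\cU(I_c)\oplus\cU(\{1,\dots,p\}\setminus I_c).
\]
Each primary component of $\cV$ lies in one of these two summands. It cannot lie in the second for every $c$, since $H$ would then vanish on it. So it lies in some $\cU(I_c)$. This gives $\cV\subseteq\cU$, a contradiction, and the claim follows.

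By Cramer's rule, the solution of \eqref{eq:lyap} for $N(t,D)$ is $\tilde Y(t,D)/\delta(t)$. Here $\tilde Y$ and $\delta$ are polynomial, and $\delta(t)\ne0$ when $\pi_0(t)\ne0$. For the indices in the claim, put
\[
\pi_\cV(t,D)=h_iR\adj(\tilde Y)R^Th_j^T .
\]
This polynomial is not identically zero at $t=t_0$. Wherever $\pi_0\pi_\cV\ne0$, the matrix $X_\cV$ violates \eqref{eq:lin} with $k=0$. Hence, off the zero set of $\pi_0\prod_{\cV\not\subseteq\cU}\pi_\cV$, Theorem \ref{th:exact} gives the stated correspondence.

Statement 1 counts the invariant subspaces of $\cU$. By Lemmas \ref{lem:ap} and \ref{lem:block}, a solution leaves $Q$ unchanged exactly when $\cV\subseteq\cU_0$, which gives statement 2. If $\Gamma$ is Hurwitz, then $\pi_0(0)\ne0$ and we may take $t_0=0$.
\end{IEEEproof}

\begin{myrem}\label{rem:phase}
By \eqref{eq:det}, in the generic case a zero that does not belong to $\cU$ is a zero of every solution. The spectral density then determines on which side of the imaginary axis it lies. If such a zero is unstable, no solution is minimum phase.
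\end{myrem}

\subsection{Generic Networks on a Graph}\label{ssec:graph}

A \emph{pattern} declares some elements of $A$ and $B$ to be free parameters and the rest to be zero. Its graph has the inputs and states as nodes, with an edge $x_j\to x_i$ if $A(i,j)$ is free and an edge $u_j\to x_i$ if $B(i,j)$ is free. A \emph{latent path} is a directed path whose interior nodes, if any, are latent.

\begin{myass}\label{as:graph}
Every state has a self-loop and is reachable from an input. Every latent state has a path to a manifest state. There is a latent path from $u_j$ to $y_i$ if and only if $i=j$.
\end{myass}

The last condition is the graphical form of Assumption \ref{as:diag}. Generically $d_i$ is the number of edges in a shortest latent path from $u_i$ to $y_i$, and in this subsection $d_i$ denotes that number.

A \emph{component} $\cC$ is a strongly connected component of the subgraph on the latent states. Write $\chi_\cC$ for the characteristic polynomial of the corresponding block of $A_{22}$. Write $\ch(\cC)$ for the set of $i$ such that a latent path leads from $\cC$ to $y_i$; these are the manifest states that $\cC$ \emph{drives}. A component is \emph{shared} if $|\ch(\cC)|\ge2$. A shared component is \emph{level} if $d_i$ is constant on $\ch(\cC)$, and \emph{mixed} otherwise.

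\begin{mylem}\label{lem:struct}
Under Assumption \ref{as:graph}, there is a generic set $\Omega$ of parameter values, invariant under $(A,B)\mapsto(A-tI,BD^{-1})$, with the following property. Each system in $\Omega$ with $A$ Hurwitz is, up to the signs of its inputs, a network with relative degrees $d_i$ that satisfies Assumption \ref{as:cyc}. For such a system there are monic polynomials $n_1,\dots,n_p$ such that, for every $J$, the characteristic polynomial of $\Gamma$ on $\cU(J)$ is
\begin{equation}\label{eq:UJ}
\prod_{i\in J}n_i\prod_{\cC\text{ shared},\ \ch(\cC)\subseteq J}\chi_\cC .
\end{equation}
\end{mylem}

The proof is in Appendix \ref{app:struct}.

\begin{mythe}\label{th:graph}
Fix a pattern satisfying Assumption \ref{as:graph}. For generic parameter values with $A$ Hurwitz, the system is a globally minimal network, up to the signs of its inputs, and:
\begin{enumerate}
\item the number of solutions for its spectral density equals the number of real monic divisors of
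\[
\chi_\Gamma\Big/\prod_{\cC\text{ mixed}}\chi_\cC\ ;
\]
\item all solutions have the same $Q$ if and only if the graph has no level component.
\end{enumerate}
The solutions are not required to respect the pattern.
\end{mythe}

\begin{IEEEproof}
Let $\cB$ be the set of points of $\Omega$, with $A$ Hurwitz, at which either \eqref{eq:nonres} fails or \eqref{eq:are} and \eqref{eq:lin} have a common solution with $\im X\not\subseteq\cU$. The zero dynamics are characterised, up to a change of basis, by \eqref{eq:zero} and $\operatorname{rank}Z=\nu$. So $\cB$ is semialgebraic by the Tarski--Seidenberg theorem.

Take any point of $\Omega$, shift it so that $A$ is Hurwitz, and apply Theorem \ref{th:gen}. The pairs $(t,D)$ that move this point into $\cB$ form a null set. By Fubini's theorem, there is a pair $(t,D)$ under which the preimage of $\cB$ is null. This pair acts on the parameters as an invertible affine map, so $\cB$ is null. A null semialgebraic set lies in the zero set of a nonzero polynomial.

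At a stable point of $\Omega\setminus\cB$, Theorem \ref{th:exact} and Lemmas \ref{lem:inv} and \ref{lem:block} show that the solutions correspond to the invariant subspaces of $\cU$. The two numbered conclusions of Theorem \ref{th:gen} follow as before. By \eqref{eq:UJ}, $\zeta$ is the quotient in statement 1, and $\dim\cU-\dim\cU_0$ is the number of states in level components.
\end{IEEEproof}

\begin{mycol}
Under Assumption \ref{as:graph}, if the $d_i$ are pairwise distinct, then generically all solutions have the same $Q$, whatever the topology, the number of latent states and the phase.
\end{mycol}

\begin{myrem}
Fix $d_1,\dots,d_p$ and $\nu\geq1$. Consider the pattern with self-loops in which each $u_i$ reaches $y_i$ along a chain of $d_i$ edges, a complete component of $\nu$ further latent states feeds the first state of every chain, and the manifest states feed all states. The basis found in Appendix \ref{app:zero} realizes every minimal network with these dimensions in this pattern. If the $d_i$ are all equal, there are generically at least $2^{\nu/2}$ solutions. If even one differs from the others, there is generically exactly one, although \eqref{eq:are} still has at least $2^{\nu/2}$. The dimension of the ARE, emphasised in \cite[Remark 5]{HYG}, therefore does not by itself govern the ambiguity.
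\end{myrem}

\subsection{A Constructive Algorithm}\label{ssec:alg}

The procedure in \cite{HYG} starts from $\Phi$ and requires all $d_i=1$. In general, neither the $d_i$ nor any one solution is known in advance, and by Remark \ref{rem:phase} the minimum-phase factor need not be a network. The following test deals with both difficulties.

Let $F=\sum_{k\ge1}F_ks^{-k}$ be stable, square and nonsingular, of degree $n$. Let $\Pi_k$ be the orthogonal projector onto $\cN_k=\bigcap_{r<k}\ker F_r$, with $\cN_1=\RR^p$. Put $M_k=F_k\Pi_k$ for $k=1,\dots,n$.

\begin{mylem}\label{lem:test}
There is an orthogonal $U$ such that $FU$ is the transfer matrix of a network if and only if every $M_kM_k^T$ is diagonal and their sum is nonsingular. In that case
\[
K^2=\sum_kM_kM_k^T,\qquad U=\Big(\sum_kM_k\Big)^TK^{-1}.
\]
\end{mylem}

\begin{IEEEproof}
Replacing $F$ by $FU$ replaces $M_k$ by $M_kU$. For a network, \eqref{eq:hf} shows inductively that $\cN_k$ is spanned by the $e_j$ with $d_j\ge k$, and that $M_k=\sum_{d_j=k}K(j,j)e_je_j^T$. This proves necessity and the formulae.

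Conversely, the row space of $M_k$ is the orthogonal complement of $\cN_{k+1}$ in $\cN_k$, and $\cN_{n+1}=0$. These row spaces are mutually orthogonal, so the stated $U$ is orthogonal. Their dimensions sum to $p$, so the diagonal matrices $M_kM_k^T$ have disjoint supports. Let $d_j$ be the only $k$ for which row $j$ of $M_k$ is nonzero. Then $Ue_j=M_{d_j}^Te_j/K(j,j)$ lies in $\cN_{d_j}$, and $F_{d_j}Ue_j=K(j,j)e_j$. Hence $FU$ satisfies \eqref{eq:hf}.
\end{IEEEproof}

By Lemma \ref{lem:fac}, the following steps give every solution for $\Phi$. The procedure is finite whenever the ARE has finitely many solutions.
\begin{enumerate}
\item Compute one stable, square, globally minimal factor of $\Phi$, such as the minimum-phase factor.
\item Compute its zero dynamics and solve \eqref{eq:are}.
\item Apply Lemma \ref{lem:test} to each factor \eqref{eq:GX}.
\item Realize each factor that passes, multiplied by its $U$, as in Lemma \ref{lem:hf}.
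\end{enumerate}

\section{Examples}\label{sec:ex}

\subsection{Example with One Solution}

The example of \cite{HYG} is
\begin{align*}
\dot y_1&=-y_1+4z+u_1, & \dot z&=-6y_1+az,\\
\dot y_2&=-2y_2+5z+w,
\end{align*}
with $a=-3$ and $w=u_2$. Here $d_1=d_2=1$, so $z$ is a level component. We have $\Gamma=-3$ and $H=[-4\ \ {-5}]^T$. The two roots $X=0$ and $X=6/41$ of \eqref{eq:are} give the two networks found there, which have different topologies.

Now filter the second noise source by $\dot w=-w+u_2$, and allow any $a<1$. The system is minimal, with
\[
\chi_A=(s+1)(s+2)\big(s^2+(1-a)s+24-a\big),
\]
and is stable. We have $d_1=1$ and $d_2=2$, so $z$ is mixed. In the coordinates $(y_1,y_2,z,w)$,
\[
Z=[0\ \ 0\ \ 1\ \ {-5}]^T,\quad \Gamma=a,\quad H=\begin{bmatrix}-4\\-5(a+1)\end{bmatrix}.
\]
Since $-a\notin\spec A$, the first part of the proof of Lemma \ref{lem:inv} shows that the system is globally minimal.

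For $a\ne0$ the ARE still has two roots, but \eqref{eq:lin} reads $20(a+1)X=0$. The solution is therefore unique for every $a\ne-1$. The other factor fails because
\[
\lim G_X\Delta=\begin{bmatrix}1&-20(a+1)X\\0&1\end{bmatrix},
\]
which would require an instantaneous link from $y_2$ to $y_1$. For $0<a<1$, the unique solution is non-minimum phase.

\subsection{Examples That Are Hard to Decide}\label{ssec:hard}

Genericity cannot be dropped from Theorem \ref{th:gen}, and the exceptions can be hard to recognise.

\begin{mypro}
Given a globally minimal network with rational coefficients, it is NP-hard to decide whether some solution has a different $Q$. This holds even for minimum-phase networks with $p=2$, $(d_1,d_2)=(1,2)$, simple zeros and $\cU=0$.
\end{mypro}

\begin{IEEEproof}
Given distinct positive integers $a_1,\dots,a_m,b$, it is NP-complete to decide whether some of the $a_k$ sum to $b$ \cite{CLRS}. Let $E_\pm$ be the orthogonal projectors onto $[1\ \ {\pm1}]^T$, and set
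\begin{gather*}
f_+=\prod_{k=1}^m\frac{s+a_k}{s+a_k+1/(2m)},\qquad f_-=\frac{s+b}{s+b+1/2},\\
G=\diag\big((s+\tfrac13)^{-1},(s+\tfrac13)^{-2}\big)(f_+E_++f_-E_-).
\end{gather*}
Both $f_\pm$ equal $1-1/(2s)+O(s^{-2})$. So \eqref{eq:hf} holds with $(d_1,d_2)=(1,2)$ and $K=I$. No pole is an integer, so there is no cancellation in $\det G$, and $\deg G=m+4$. Lemma \ref{lem:hf} produces a minimal network by rational linear algebra in polynomial time.

Its zeros are the $-a_k$, with input direction $[1\ \ 1]^T$, and $-b$, with input direction $[1\ \ {-1}]^T$. Thus $\cU=0$ and \eqref{eq:nonres} holds. The solutions to the ARE correspond to the subsets of zeros. The two directions are orthogonal, so $Y$ in \eqref{eq:lyap} splits into two blocks and $HXH^T=\alpha_+E_++\alpha_-E_-$.

Multiply each block of \eqref{eq:lyap} by the inverse of the corresponding block of $Y$ and take traces. This shows that $\alpha_+$ is twice the sum of the selected $a_k$, and that $\alpha_-$ is $2b$ or $0$ according to whether $-b$ is selected. Condition \eqref{eq:lin} is $\alpha_+=\alpha_-$. A solution with $X\ne0$ therefore exists if and only if some of the $a_k$ sum to $b$. Any such solution changes $Q$, by Lemmas \ref{lem:ap} and \ref{lem:block}.
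\end{IEEEproof}

\section{Networks of Arbitrary Order}\label{sec:any}

We now assume neither minimality nor genericity. For a network with $p\ge2$, let $\kappa$ be the number of zeros of $\det G$ in the open right half plane, counted with multiplicity, and let
\[
g=\min_{i\ne j}|d_i-d_j| .
\]
By Lemma \ref{lem:ap}, $g$ depends only on $\Phi$. A minimum-phase network has $\kappa=0$.

\begin{mythe}\label{th:gap}
If two equivalent networks, of any orders, satisfy $\kappa+\kappa'\le g$, then $Q'=Q$. On the other hand, every network of order $n$ with $p\geq2$ is equivalent to one of order at most $n+g+1$ with $\kappa'=\kappa+g+1$ and $Q'\ne Q$.
\end{mythe}

\begin{IEEEproof}
Let $\rho$ and $\rho'$ be the monic polynomials, of degrees $\kappa$ and $\kappa'$, whose roots are the unstable zeros of $\det G$ and $\det G'$. We have
\[
\Theta=G^{-1}G'=(G'^{-1}G)^* .
\]
By the first expression, $\rho(s)\Theta$ has no poles in the open right half plane. By the second, $\rho'(-s)\Theta$ has none in the open left half plane. There are none on the axis, so $\rho(s)\rho'(-s)\Theta$ is polynomial. An element of $\Theta$ that is $O(s^{-g-1})$ must therefore vanish.

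By \eqref{eq:decay}, $\Theta(i,j)=0$ whenever $i\ne j$ and $d_i\le d_j$. With the $d_i$ sorted, $\Theta$ is triangular. It is unitary on the axis, hence diagonal, and $Q'=Q$.

For the second statement let $m=g+1$, and let $\beta$ be the monic Hurwitz (Butterworth) polynomial with $\beta(s)\beta(-s)=1+(-1)^ms^{2m}$. On two inputs with $|d_i-d_j|=g$, take
\[
\Theta=\frac1{\beta(s)}\begin{bmatrix}s^m&1\\-(-1)^m&s^m\end{bmatrix},
\]
and extend it by the identity. This matrix is stable, all-pass and not diagonal. It satisfies $\Theta(\infty)=I$ and \eqref{eq:decay}. Its determinant is $(-1)^m\beta(-s)/\beta(s)$, and its degree is $m$. Lemmas \ref{lem:hf} and \ref{lem:ap} show that $G\Theta$ gives the required network.
\end{IEEEproof}

\begin{myrem}
For $\kappa=\kappa'=0$ the proof gives $\Theta=I$, which recovers \cite[Theorem 2]{HYG}. Applied to any minimum-phase network, the second statement shows that $g$ cannot be replaced by $g+1$. It also shows that some bound on the order is necessary in Section \ref{sec:main}, as anticipated in the conclusions of \cite{HYG}.
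\end{myrem}

\section{Discussion and Conclusions}\label{sec:conc}

With one noise source per manifest state, the equivalent networks of minimal order are described exactly by an ARE and a set of linear equations. The linear equations disappear when all noise channels have the same relative degree. Otherwise, under the hypotheses of Theorem \ref{th:gen} or Theorem \ref{th:graph}, they generically prevent the reflection of any zero that involves channels of different degree. On the graphs of Assumption \ref{as:graph}, level components are the only generic obstruction to identifying $Q$.

These results concern an exactly known spectral density, and they rely on the strict properness of $Q$, which is a high-frequency property. We have not quantified the bandwidth or the amount of data needed to exploit it. Patterns without self-loops, in which zeros can occur in mirror pairs for structural reasons, are covered by Theorem \ref{th:exact} but not by the graph condition. Additional noise sources on shared latent states lie outside the model.

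\appendices

\section{Proof of Lemma \ref{lem:zero}}\label{app:zero}

For $x\in\cZ$ let $u_x=\lim sf_x$, which is linear in $x$. Since $C(sI-A)^{-1}x=-Gf_x=O(s^{-2})$, we have $Cx=0$. Hence
\[
-G(sf_x-u_x)=C(sI-A)^{-1}(Ax+Bu_x).
\]
As $sf_x-u_x$ is strictly proper, $Ax+Bu_x\in\cZ$. Define $H$ and $\Gamma$ by $H\xi=u_{Z\xi}$ and $Z\Gamma=AZ+BH$. This gives \eqref{eq:zero}. Substituting $BH=(sI-A)Z-Z(sI-\Gamma)$ gives \eqref{eq:cancel}. Observability of $(H,\Gamma)$ follows from \eqref{eq:cancel} and that of $(C,A)$.

If $Ax+Bu=\lambda x$ and $Cx=0$, the same substitution gives $f_x=u/(s-\lambda)$. So $x=Z\xi$, $u=H\xi$ and $\Gamma\xi=\lambda\xi$. The converse is immediate from \eqref{eq:zero}.

For a network, $G^{-1}=\Delta(G\Delta)^{-1}$, so element $i$ of $f_x$ is $O(s^{d_i-1})$. Taking the polynomial part of $f_x$ thus maps $\RR^n$ linearly into a space of dimension $\sum d_i$, with kernel $\cZ$. The map is onto, since $x=A^kBe_j$ gives $f_x=-s^ke_j$ for $k<d_j$. These vectors and the columns of $Z$ therefore form a basis of $\RR^n$, and $\nu=n-\sum d_i$.

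Finally, the system matrix $S(s)$ satisfies
\begin{equation}\label{eq:S}
S\begin{bmatrix}Z\\H\end{bmatrix}=\begin{bmatrix}Z\\0\end{bmatrix}(sI-\Gamma),\quad
S:=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}.
\end{equation}
Completing the two constant matrices to bases makes $S$ block triangular, so $\chi_\Gamma$ divides $\det S=\chi_A\det G$. By \eqref{eq:hf}, this polynomial has degree $\nu$ and leading coefficient $\det K$. This proves \eqref{eq:nu}.

\section{Proof of Lemma \ref{lem:fac}}\label{app:fac}

Let $\mathcal R(X)$ be the left side of \eqref{eq:are}. Direct multiplication gives
\[
\Theta_X\Theta_X^*=I+H(sI-\Gamma)^{-1}\mathcal R(X)(-sI-\Gamma^T)^{-1}H^T .
\]
So each $G_XU$ is a spectral factor. By \eqref{eq:GX} it is stable and of degree at most $n$, hence exactly $n$.

Conversely, let $G'$ be a stable, square factor of degree $n$. Write $G'=G\Theta U$ with $\Theta(\infty)=I$ and $U$ orthogonal. By Lemma \ref{lem:GW}, $G\Theta=C(sI-A)^{-1}B'$ for some $B'$. Since $\Theta-I$ is strictly proper, the columns of $B'-B$ lie in $\cZ$. Writing $B'-B=ZL$, we obtain from \eqref{eq:cancel}
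\[
\Theta=I-H(sI-\Gamma)^{-1}L .
\]

If $L=0$, take $X=0$. Otherwise let $R$ be a basis of the controllable subspace of $(\Gamma,L)$, and write $\Gamma R=R\Gamma_0$, $L=RL_0$ and $H_0=HR$. Then
\begin{align*}
\Theta^{-1}&=I+H_0(sI-\Gamma_0-L_0H_0)^{-1}L_0,\\
\Theta^*&=I+L_0^T(sI+\Gamma_0^T)^{-1}H_0^T
\end{align*}
are minimal realizations of the same matrix. The similarity between them is the unique solution $X_0$ of
\begin{gather*}
X_0H_0^T=L_0,\qquad H_0X_0=L_0^T,\\
\Gamma_0X_0+X_0\Gamma_0^T+L_0L_0^T=0 .
\end{gather*}
These equations are also satisfied by $X_0^T$, so $X_0$ is symmetric. The matrix $X=RX_0R^T$ solves \eqref{eq:are} and satisfies $XH^T=L$. Hence $\Theta=\Theta_X$.

The factor determines $U=(G^{-1}G')(\infty)$. If $\Theta_X=\Theta_{X'}$, observability gives $XH^T=X'H^T$. The difference $E=X-X'$ then satisfies $HE=0$ and $\Gamma E=-E\Gamma^T$. So $H\Gamma^kE=0$ for all $k$, and $E=0$.

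\section{Proof of Lemma \ref{lem:struct}}\label{app:struct}

Let $L_0$ be the union of the shared components, and let $L_i$ be the union of the components with $\ch(\cC)=\{i\}$. By Assumption \ref{as:graph}, these sets partition the latent states, and edges from $u_i$ or $L_i$ end in $L_i\cup\{y_i\}$. Omitting the terms in $y$, the state equations have the form
\begin{equation}\label{eq:tri}
\begin{aligned}
\dot z_0&=\Lambda_0z_0,\\
\dot z_i&=\Lambda_iz_i+E_iz_0+b_iu_i,\\
\dot y_i&=c_iz_i+\gamma_iz_0+\beta_iu_i,\qquad i=1,\dots,p.
\end{aligned}
\end{equation}
Thus $V$ is diagonal, with $V(i,i)=\beta_i+c_i(sI-\Lambda_i)^{-1}b_i$. Let $n_i$ be the monic multiple of $\chi_{\Lambda_i}V(i,i)$, and let $n_0=\chi_{\Lambda_0}=\prod_{\cC\text{ shared}}\chi_\cC$. Let $\cA_i$ be the union of the components with $i\in\ch(\cC)$.

\subsection*{The generic set}

Define $\Omega$ by the following conditions.
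\begin{enumerate}
\item The system is minimal and, for each $i$, the block of $A_{22}$ on $\cA_i$ is observable from row $i$ of $A_{12}$.
\item Each $V(i,i)$ has relative degree $d_i-1$.
\item The eigenvalues of $A_{22}$ are simple, and $n_0,\dots,n_p$ are pairwise coprime.
\end{enumerate}

A pattern in which every state has a self-loop and is reachable from an input is generically controllable \cite{Lin,SP}. This fact and its dual make condition 1 generic. For condition 2, the coefficient of $s^{1-d_i}$ in $V(i,i)$ is the sum of the distinct monomials of the shortest latent paths, and all earlier coefficients vanish. For condition 3, the eigenvalues are simple for a suitable diagonal $A_{22}$. Moreover, adding a multiple of $I$ to $\Lambda_i$ translates the roots of $n_i$ and leaves the other $n_j$ unchanged. The relevant discriminant and resultants are therefore not identically zero.

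All three conditions are invariant under $(t,D)$. Fix a point of $\Omega$ with $A$ Hurwitz. By conditions 1 and 2, it is a minimal network with relative degrees $d_i$, up to the signs of its inputs.

\subsection*{Zeros of a single channel}

Delete from $S$ in \eqref{eq:S} the rows of $C$ and the columns of $y$. This changes the determinant at most in sign. By \eqref{eq:tri}, the remaining matrix is block triangular in the unknowns $z_0,(z_1,u_1),\dots,(z_p,u_p)$. Its diagonal blocks have determinants proportional to $n_0,n_1,\dots,n_p$. Hence $\chi_\Gamma=n_0n_1\cdots n_p$.

By \eqref{eq:S}, the latent rows of $Z(sI-\Gamma)^{-1}$ and the rows of $H(sI-\Gamma)^{-1}$ solve this triangular system with a constant right-hand side. The block for $(z_i,u_i)$ is coupled only to that for $z_0$, so $n_0n_i\,h_i(sI-\Gamma)^{-1}$ is polynomial.

Let $\xi\in\ker n_j(\Gamma)$ with $j\ge1$, and let $i\ne j$. The strictly proper function $h_i(sI-\Gamma)^{-1}\xi$ can have poles only at common roots of $n_j$ and $n_0n_i$, so it vanishes. Thus
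\begin{equation}\label{eq:private}
\ker n_j(\Gamma)\subseteq\cU(\{j\}).
\end{equation}
On this subspace $\Gamma$ is observable from the single row $h_j$, so its eigenvalues have geometric multiplicity one. The remaining eigenvalues are the roots of $n_0$, which are simple. Assumption \ref{as:cyc} follows.

\subsection*{Zeros of a shared component}

Let $\lambda$ be a root of $\chi_\cC$, with $\cC$ shared, and let $\Gamma\xi=\lambda\xi$ with $\xi\ne0$. Write $Z\xi=(0,z)$ and $u=H\xi$, so that
\[
(\lambda I-A_{22})z=B_2u,\qquad A_{12}z+B_1u=0 .
\]
We have $z_0\ne0$, since otherwise $n_i(\lambda)\ne0$ would force every $(z_i,u_i)$ to vanish. By condition 3, $\lambda\notin\spec\Lambda_i$ for $i\geq1$. Define $\tilde z_0=z_0$ and $\tilde z_i=z_i-(\lambda I-\Lambda_i)^{-1}b_iu_i$. Then
\[
A_{22}\tilde z=\lambda\tilde z,\qquad A_{12}\tilde z=-V(\lambda)u,
\]
where $V(\lambda)$ is diagonal and nonsingular.

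No edge enters $\cA_i$ from a latent state outside it. The restriction of $\tilde z$ to $\cA_i$ is therefore either zero or an eigenvector, for $\lambda$, of the corresponding block of $A_{22}$. If $\cC\not\subseteq\cA_i$, it is zero, because $\lambda$ is not an eigenvalue of that block. If $\cC\subseteq\cA_i$, it is nonzero, because otherwise the simple eigenvalue $\lambda$ would also belong to the complementary block.

Row $i$ of $A_{12}$ is supported on $\cA_i$. Condition 1 now shows that $u_i\ne0$ if and only if $i\in\ch(\cC)$. Hence $\lambda$ is an eigenvalue of $\Gamma$ on $\cU(J)$ if and only if $\ch(\cC)\subseteq J$. Together with \eqref{eq:private}, and the fact that $\cU(\{j\})\cap\cU(J)=0$ for $j\notin J$, this proves \eqref{eq:UJ}.

\end{document}
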